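# Exact mesoscopic simulation of globally coupled adapting neurons in discrete time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesoscopic models aim to generate the fluctuating activity of a finite population of spiking neurons without simulating its members. For adapting neurons, existing models are heuristic or hold only for large populations. Here we show that in discrete time no approximation is needed. We consider $N$ generalized integrate-and-fire neurons with escape noise and bounded input, in a fixed number of populations that interact only through their activities. If each neuron has $d$ state variables, $T$ steps of the activity can be drawn from exactly the microscopic law in an expected $T(\log NT)^{O(d)}$ operations. For an arbitrary exponentially decaying adaptation kernel and initially unadapted neurons, the cost is $T\exp O(\sqrt{\log NT})$. Costs count real arithmetic and binomial draws, for fixed parameters and a bounded number of distinct initial states. Coupling and adaptation may be arbitrarily strong. We also prove that $O((\log N)^d)$ moments of the neuronal states determine the probability of every future activity pattern within a fixed factor. This order is optimal among continuous descriptions of an uncoupled population with distinct time constants and a refractory period of at least $d-1$ steps. The constants are large, and no practical speed-up is claimed.

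## Author Summary

A finite group of neurons fluctuates, and rare fluctuations can switch a circuit from one state to another. An adapting neuron remembers its earlier spikes, so after a while almost every neuron is in a different state. It therefore seems that the fluctuations can only be reproduced exactly by following every neuron. We prove that this is false for a standard class of fully connected networks in discrete time. The population can be replaced, again and again, by a few groups of identical neurons and a few auxiliary pairs. With a rarely needed correction, the activity then has exactly the original statistics.

## Introduction

A recording of population activity tells us how many neurons fired in each time bin, but not which ones. A microscopic simulation produces this short record by updating every neuron. Macroscopic equations avoid that cost, but they describe infinitely many neurons and lose the fluctuations.

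Schwalger, Deger and Gerstner [1] asked whether a reduced model can have the same statistics as the finite network. They derived a stochastic integral equation for generalized integrate-and-fire (GIF) neurons that reproduces spectra and switching statistics well in simulations. Even for a fully connected network, their derivation makes two uncontrolled approximations. It replaces all spikes of a neuron before the last one by a population average [2], and it summarizes the fluctuations of the refractory density by one effective rate. They also identified two obstacles to treating adaptation directly. The cost of density methods grows exponentially with the number of adaptation variables, of which cortical neurons have many [3]. Moreover, it was unclear how to include finite-size noise in such methods.

Later work established well-posedness and stability of a simplified version of the equation [4] and developed Gaussian descriptions of the noise [5, 6]. Limit theorems give the fluctuations of age-dependent neurons [7] and the mean-field limit of adapting ones [8]. None of these results gives the law of a finite adapting population. Exact accelerated simulation is known in other fields for particles with finitely many states [9, 10], where one can count the particles in each state. An adapting neuron has infinitely many states.

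In this paper we treat GIF networks in discrete time, with bounded input and with coupling through the population activities only. We have two aims. The first is to determine how many variables describe a finite population. The second is to generate its activity exactly, at a cost that grows more slowly than any power of $N$.

Our starting point is that the probability of an unlabelled spike raster is a matrix permanent. Because neurons forget their initial state, the entries of this matrix stay comparable however long the raster is. Barvinok's theorems on zeros of permanents, and his Taylor expansion method [11], then show that only low-order moments of the states matter. The closest earlier results are static: a sum of independent indicators is determined in total variation by a few moments [12] and can be approximated using a few distinct parameters [13]. We obtain relative error bounds for entire trajectories of an interacting system, together with a compression that is fast enough to run at every step.

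The Results section states the theorems and describes the model. The Discussion covers their scope. All proofs are in Methods.

## Results

We consider $N$ neurons in a fixed number of populations. A neuron that is not refractory fires in step $t$, written $s_t=1$, with probability

$$1-\exp\!\big(-\lambda_0e^{(u_t-\vartheta_t)/\Delta_u}\big),\qquad \vartheta_t=u_{\rm th}+\sum_{k\ge1}\theta(k)s_{t-k}. \tag{1}$$

Between spikes, $u_{t+1}=\beta u_t+h_t$ with $0<\beta<1$. After a spike, $u$ is reset and the neuron is clamped and silent for $k_{\rm ref}$ steps. The parameters may differ between populations.

The input $h_t$ is common to a population and bounded uniformly in $N$ and $t$. It consists of an external drive and of delayed, exponentially filtered population activities. This is a discrete-time version of the fully connected network of [1]. If $\theta$ is a sum of $d-1$ decaying exponentials, a neuron has a state $x\in\mathbb R^d$. It also has a *class*, given by its population and its refractory counter.

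Theorems 1, 3 and 4 hold for a wider family, defined by assumptions (A1)–(A3) in Methods. These require contracting affine dynamics, bounded states and analytic firing probabilities. Constants $C$ depend on the parameters in these assumptions and on the numbers of classes and output symbols. They do not otherwise depend on $d$, and never on $N$, $T$ or $\varepsilon$.

Two laws $P,Q$ are called **$\varepsilon$-equivalent** if

$$e^{-\varepsilon}P(E)\le Q(E)\le e^{\varepsilon}P(E)\qquad\text{for every event }E.$$

We take $0<\varepsilon\le1$. This notion also controls events whose probability is exponentially small in $N$.

### How many variables does a finite population have?

Give a multi-index $\nu\in\mathbb N_0^d$ the weight $[\nu]=\sum_j j\nu_j$, and let $D(m)$ count the multi-indices of weight at most $m$. The number of weight $l$ is at most the partition number $p(l)\le e^{\pi\sqrt{2l/3}}$. Hence

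$$m+1\le D(m)\le\min\big\{(m+1)^d,\ (m+1)e^{\pi\sqrt{2m/3}}\big\}. \tag{2}$$

**Low-order moments determine the future.**

> **Theorem 1.** Assume (A1)–(A3). Suppose that two initial conditions have, in each class, the same moments $\sum_ix_i^\nu$ for all $[\nu]\le C\log(2N/\varepsilon)$, including $\nu=0$. Then the laws of their entire future activities are $\varepsilon$-equivalent.

For fixed $d$ and $\varepsilon$, this uses $O((\log N)^d)$ variables. No stability of the collective dynamics is assumed, so the network may oscillate or be multistable.

**Fewer variables do not suffice.**

> **Theorem 2.** Consider one uncoupled GIF population with $d-1$ exponential adaptation variables and $k_{\rm ref}\ge d-1$. Suppose that the $d$ decay factors, including $\beta$, are distinct. Let $U\subset\mathbb R^d$ be a nonempty open set of initial states of non-refractory neurons. Let $\mathcal E:U^N\to\mathbb R^k$ be continuous, and suppose that initial conditions with the same value of $\mathcal E$ give $1$-equivalent laws for the first $d$ spike counts. Then $k\ge c(\log N)^d$ for all large $N$, where $c>0$ depends only on the model and on $U$.

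### Mesoscopic population dynamics

The mesoscopic model stores *groups*. A group consists of a class, a state and an integer number of neurons. In each step a binomial draw splits a group into the neurons that fire and those that do not. This is exact, but the number of groups grows.

To stop the growth, we replace nearby groups by a few groups with the same moments. Linear algebra achieves this with fractional group sizes. Rounding the sizes leaves a defect that ordinary neurons cannot always fill. For example, half a neuron displaced by $1$ has second and fourth moments $1/2$, whereas real displacements obey $\sum v^4\le(\sum v^2)^2$.

We fill the defect with *pairs* of neurons whose displacements are complex conjugates. The two members of a pair fire with real, nonnegative joint probabilities. Their displacements decay, and after a short time they become ordinary neurons. Methods gives the update rules.

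We count real arithmetic, comparisons, rounding, elementary functions, and uniform or binomial draws as single operations. Write

$$W(m)=C\,\big(d\,D(m)\big)^{C_0},$$

where $C_0$ is an absolute constant. Let $g_0$ be the number of groups in the initial condition.

> **Theorem 3.** Assume (A1)–(A3). For every $N$ and $\varepsilon$, the model of groups and pairs generates activities that are $\varepsilon$-equivalent to the microscopic ones on the whole infinite time axis. Step $t$ costs at most $W(m_t)$ operations, where $m_t\le C\log\big(2N(t+1)/\varepsilon\big)$. Step $0$ costs an additional $g_0W(m_0)$.

Thus every nonnegative functional of the activity has the correct expectation within a factor $e^\varepsilon$. An example is the mean time to the first switch of a bistable network.

**The remaining error can be removed.**

> **Theorem 4.** Assume (A1)–(A3). The activities of steps $0,\dots,T-1$ can be sampled from exactly the microscopic law with an expected number of at most $(T+g_0)W(m)$ operations, where $m\le C\log(2NTd)$.

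In Theorems 3 and 4, any chosen neurons may also be followed individually, at a cost of $O(d^2)$ per neuron and step. The statements then hold jointly for the activities and the spike trains of these neurons. This gives the consistency that [1] asks of a multiscale simulation.

**Adaptation may have arbitrarily many time scales.**

> **Corollary 5.** Consider the GIF network (1) with fixed parameters, bounded initial states, bounded $g_0$ and $NT\ge3$. The expected cost of sampling $T$ steps of the activities exactly is at most
>
> (a) $CT(\log NT)^{O(d)}$, if each kernel $\theta$ is a sum of $d-1$ decaying exponentials;
>
> (b) $T\exp O(\sqrt{\log NT})$, if the kernels are arbitrary exponentially decaying sequences and there are no spikes before time $0$.

The kernels may change sign, so bursting neurons are included.

## Discussion

For globally coupled GIF neurons in discrete time, the finite-size activity can be generated exactly at a cost per step that is subpolynomial in $NT$. Neither the quasi-renewal approximation nor a Gaussian description of the noise is needed.

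### Theoretical aspects

The proofs use the contraction of single neurons and no property of the network dynamics. This is possible because we compare the probabilities of one fixed activity sequence. Along that sequence the recurrent input is the same in the two systems, so feedback cannot amplify the error.

Unlike the equation of [1], our model is not driven by a single noise source per population. It also draws which groups the spikes came from. Its group sizes are integers, so the number of neurons is conserved without a correction term.

Theorem 2 concerns relative accuracy for all events and arbitrary initial states in an open set. It does not exclude much smaller models for power spectra or other typical statistics.

### Limitations and extensions

Assumptions (A1)–(A3) also allow a leak factor that depends on the activity, as with conductance-based input. They allow private input noise that takes finitely many values. They do not cover continuous time or a fixed random connectivity graph. In particular, we do not justify the replacement of random by full connectivity made in [1].

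The constants are large. At the population sizes of a cortical column, our rule would not trigger any compression. We have not implemented the method or analysed it in floating-point arithmetic. Whether matching a few moments already gives a useful simulator is an open numerical question.

## Methods

### Model

**Network setup.** A neuron has a class $r$ from a finite set and a state $x\in\mathbb R^d$. The class includes the population, which never changes. In step $t$ the neurons emit symbols $s$ from a finite alphabet, independently given the past, according to

$$\text{Prob}(s)=f_s(\ell\cdot x),\qquad x\to A_sx+b_s,\qquad r\to r'(r,s). \tag{3}$$

The activity $\Delta n(t)$ lists how many neurons of each population emitted each symbol. The coefficients $f_s,\ell,A_s,b_s$ may depend on $t$, on $r$ and on the earlier activities.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm. We assume that there are $B,\Gamma\ge1$ and $0<\rho<1$ with the following properties.

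- **(A1)** $\|A_sv\|\le\rho\|v\|$ for all $v$, and $|\ell_j|\le1$ for all $j$.
- **(A2)** The box $\mathcal B=\{x:|x_j|\le B\rho^j\text{ for all }j\}$ contains the initial states and is mapped into itself by every update.
- **(A3)** Let $\bar B=B/(1-\rho)$. On the set of complex numbers at distance less than $1$ from $[-\bar B,\bar B]$, we have $\sum_sf_s=1$. Each $f_s$ either vanishes identically there, or has a holomorphic logarithm that is real on the real axis and has derivative bounded by $\Gamma$.

For the cost bounds, we assume that the coefficients can be updated in $O(d^2)$ operations per step. We also assume that $k$ Taylor coefficients of $\log f_s$ at a point can be computed in $k^{O(1)}$ operations.

**GIF neurons.** The symbols are $0$ and $1$. The state consists of $u$ and the adaptation variables, divided by $\Delta_u$. The matrices $A_s$ are diagonal with entries in $[0,\rho]$ for some $\rho<1$, and the vectors $b_s$ are bounded. So (A1) holds, and (A2) holds for large $B$.

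Outside the refractory period, $f_0(z)=\exp(-\lambda e^z)$ with a constant $\lambda>0$. For $|\operatorname{Im}z|<\pi/2$ we have $|f_0|<1$, so $f_1=1-f_0$ has no zero there. Compactness gives (A3). During the refractory period, $f_0\equiv1$. The cost assumptions follow from recursive filtering and power series arithmetic.

**Dependence on the initial state.** Fix the present time, the past activities and a horizon $T$. A *word* $\omega$ is the sequence of future symbols of one neuron. The words of all neurons determine the future activities, and hence all coefficients.

With these coefficients frozen, let $w(x,\omega)$ be the product of the probabilities (3) along the trajectory that starts at $x$ and is driven by $\omega$. We suppress the class in this notation. The probability of the whole array of words is $\prod_iw(x_i,\omega_i)$.

The set $\mathcal U=\{x+v:x\in\mathcal B,\ v\in\mathbb C^d,\ \|v\|<1\}$ is convex and invariant under the updates. Two trajectories driven by the same word approach each other by a factor $\rho$ per step. Therefore either $w(\cdot,\omega)\equiv0$, or $\log w(\cdot,\omega)$ is holomorphic on $\mathcal U$, real at real points, and satisfies

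$$|\log w(y,\omega)-\log w(y',\omega)|\le G\|y-y'\|,\qquad G=\frac{\Gamma}{1-\rho}. \tag{4}$$

This bound is uniform in the horizon and in the activities.

### The probability of a raster as a permanent

Select $n$ neurons of the same class, with states $y_1,\dots,y_n$. An *outcome* consists of the multiset $\{\omega_1,\dots,\omega_n\}$ of their words and of the labelled words of all other neurons. An outcome determines the activities. Summing over the assignments of words to the selected neurons shows that its probability is

$$\text{const}\cdot\operatorname{per}\big[w(y_i,\omega_k)\big]_{i,k=1}^n, \tag{5}$$

where the constant does not depend on the $y_i$. If the constant vanishes or some $w(\cdot,\omega_k)\equiv0$, the outcome is impossible for all choices of the $y_i$. We disregard such outcomes.

Fix $x_*\in\mathcal B$ and write $y_i=x_*+v_i$. For $z\in\mathbb C$, let $z\circ v$ be the vector $v$ with its $j$th coordinate multiplied by $z^j$. Define

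$$a_k(v)=\frac{w(x_*+v,\omega_k)}{w(x_*,\omega_k)},\qquad Z(z)=\frac1{n!}\operatorname{per}\big[a_k(z\circ v_i)\big].$$

Then $Z(0)=1$, and (5) equals $Z(1)$ times a factor that does not depend on the $v_i$.

**Lemma 6.** The Taylor coefficients of $Z$ at $0$ up to order $m$ depend on the $v_i$ only through the moments $\sum_iv_i^\nu$ with $[\nu]\le m$. For each fixed $b>1$ they can be computed in $C_b(NTd)^Cb^m$ operations.

*Proof.* Write $a_k(v)=1+\sum_{\nu\ne0}a_{k\nu}v^\nu$, and introduce formal variables $\xi_\nu$ for $\nu\ne0$. For a finitely supported family $\kappa=(\kappa_\nu)$ of nonnegative integers, let $U_\kappa$ and $V_\kappa$ be the coefficients of $\xi^\kappa$ in

$$\prod_k\Big(1+\sum_\nu a_{k\nu}\xi_\nu\Big)\qquad\text{and}\qquad\prod_i\Big(1+\sum_\nu v_i^\nu\xi_\nu\Big).$$

Put $|\kappa|=\sum\kappa_\nu$, $[\kappa]=\sum\kappa_\nu[\nu]$ and $\kappa!=\prod\kappa_\nu!$.

Expanding the permanent assigns a multi-index to each row and each column. For two assignments with multiplicities $\kappa$, exactly $\kappa!\,(n-|\kappa|)!$ permutations match them. Hence

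$$Z(z)=\sum_{|\kappa|\le n}\frac{\kappa!\,(n-|\kappa|)!}{n!}\,U_\kappa V_\kappa\,z^{[\kappa]}. \tag{6}$$

This is a form of the expansion for permanents of low rank [14].

In the logarithm of the second product, the coefficient of $\xi^\kappa$ is a fixed multiple of $\sum_iv_i^\mu$. Here $\mu=\sum_\nu\kappa_\nu\nu$, so $[\mu]=[\kappa]$. Exponentiating proves the first claim.

For any $0<y<1$, the number of $\kappa$ with $[\kappa]\le m$ is at most $y^{-m}\prod_{l\ge1}(1-y^l)^{-p(l)}$. The product converges because $p(l)=e^{O(\sqrt l)}$. Truncated power series arithmetic yields the $a_{k\nu}$, $U_\kappa$ and $V_\kappa$ at a cost polynomial in this number and in $N,T,d,m$. Taking $y$ close to $1$ proves the second claim. ∎

We use two theorems of Barvinok [11, Theorems 1.3 and 1.2]. A complex square matrix $(z_{ik})$ of any size has nonzero permanent under either of the following conditions.

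- **(B1)** $|1-z_{ik}|\le1/2$ for all $i,k$.
- **(B2)** For some $0\le\eta<1$, all entries satisfy $|1-\operatorname{Re}z_{ik}|\le\eta$ and $|\operatorname{Im}z_{ik}|\le(1-\eta)\sin(\pi/4-\arctan\eta)$.

We also use Carathéodory's inequality. If $F(z)=\sum_{k\ge1}F_kz^k$ is holomorphic in $|z|<R$ and $\operatorname{Re}F\le M$ there, then $|F_k|\le2MR^{-k}$.

From now on, let

$$q=\rho^{1/4},\qquad R_j=\frac{1-q}{6G}\,q^{2j}.$$

Call $v\in\mathbb C^d$ *small* if its $j$th coordinate has modulus at most $2R_j$ for all $j$. A small vector satisfies $\|z\circ v\|\le1/(3G)$ whenever $|z|\le1/q$.

**Lemma 7.** If all $v_i$ are small, then $F=\log Z$ with $F(0)=0$ is holomorphic in $|z|<1/q$, and

$$\Big|F(1)-\sum_{k\le m}F_k\Big|\le\frac{nq^m}{1-q}. \tag{7}$$

*Proof.* By (4), every entry $a_k(z\circ v_i)$ lies within $e^{1/3}-1<1/2$ of $1$ and has modulus at most $e^{1/3}$. Thus $Z\ne0$ by (B1), and $\operatorname{Re}F\le n/3$. Sum the resulting bounds $|F_k|\le\frac23nq^k$ over $k>m$. ∎

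### Number of mesoscopic variables

**Proof of Theorem 1.** Select all $n$ neurons of one class and take $x_*=0$. For $z_0\in[0,1]$ and $x\in\mathcal B$, we have $z_0\circ x\in\mathcal B$. By (4), $a_k(z_0\circ x)\in[e^{-G\bar B},e^{G\bar B}]$. For $|z-z_0|<h$,

$$\|z\circ x-z_0\circ x\|\le B\sum_{j\ge1}\rho^j\big((1+h)^j-1\big).$$

The right side tends to $0$ with $h$. Choose $h$ so small that it is less than $1$ and that the entries $e^{-G\bar B}a_k(z\circ x)$ satisfy (B2) with $\eta=1-\frac12e^{-2G\bar B}$. By (4), this choice depends only on $B,\Gamma,\rho$.

On the convex domain $\Omega=\{z:\operatorname{dist}(z,[0,1])<h\}$, the function $F=\log Z$ is then holomorphic, and $\operatorname{Re}F\le G(\bar B+1)n$. Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi(q_1)=1$, where $0<q_1<1$.

Suppose that the moments agree up to weight $m$. By Lemma 6, the functions $F\circ\varphi$ of the two initial conditions agree to order $m$ at $0$. By Carathéodory's inequality, their values at $q_1$ differ by at most $Cnq_1^m$. This bounds the change in the log-probability of every outcome, and hence of every activity sequence.

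Changing the classes one at a time gives a total of $CNq_1^m$. This is at most $\varepsilon$ for $m$ as in the theorem. The bound holds for every horizon, so it extends to all events by the monotone class theorem. ∎

**Proof of Theorem 2.** In this proof, constants may depend on the model and on $U$.

A neuron fires at most once in the first $d$ steps. Let $p_j$ be its probability of firing in the $j$th of these steps, given that it has not fired before. The $d$ arguments of the firing probability depend on $x$ through an affine map. Up to signs and scaling, its matrix is the Vandermonde matrix of the decay factors, so it is invertible. Therefore

$$o_j=\frac{p_j}{\prod_{l\ge j}(1-p_l)},\qquad j=1,\dots,d,$$

defines a homeomorphism $x\mapsto o$ onto $(0,\infty)^d$. In these coordinates $U$ contains a closed cube, say of side $h$.

The number $o_j$ is the probability of a spike in step $j$ divided by the probability of no spike. So the generating function of the $d$ counts, divided by its value at $0$, is $\prod_i(1+z\cdot o^{(i)})$, where $o^{(i)}$ belongs to neuron $i$. For $1$-equivalent laws, the sums $\sum_i\log(1+z\cdot o^{(i)})$ therefore differ by at most $2$ for all $z\in[0,1]^d$.

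Let $J=\lfloor c_1\log N\rfloor$, $n=\lfloor N/J^d\rfloor$ and $\tau=N^{-1/3}$. Let $\mathcal G$ be the grid of $J^d$ interior points of the cube with spacing $h/(J+1)$. For $\gamma\in\mathbb R^{\mathcal G}$ with $\max|\gamma_o|=1$, place $n$ neurons at $o+\tau\gamma_o(1,0,\dots,0)$ for each $o\in\mathcal G$. Place the remaining neurons at a fixed point of the cube. For large $N$, all these points lie in the cube.

Suppose that $k<J^d$. By the Borsuk–Ulam theorem, some $\gamma$ and $-\gamma$ give the same value of $\mathcal E$. Put

$$\Phi(z)=\frac{z_1}{J^d}\sum_{o\in\mathcal G}\frac{\gamma_o}{1+z\cdot o}.$$

The third derivative of $\log(1+z\cdot o)$ in $o_1$ is at most $2$ for $z\in[0,1]^d$. Taylor's formula therefore gives, on $[0,1]^d$,

$$|\Phi|\le\frac1{nJ^d\tau}+\frac{\tau^2}2\le3N^{-2/3}.$$

Choose $R\le1$ with $R\|o\|\le1/4$ on the cube. On the polydisc of radius $2R$, $\Phi$ is holomorphic and bounded by $4$. Apply the two-constants theorem in each variable in turn, on the disc of radius $2R$ slit along $[0,R]$. This gives $|\Phi|\le4N^{-b}$ on the polydisc of radius $R$, with a constant $b>0$.

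The coefficient of $z_1z^\nu$ in $\Phi$ is $J^{-d}\sum_o\gamma_oo^\nu$ times a nonzero integer. Cauchy's estimate gives

$$\Big|\sum_{o\in\mathcal G}\gamma_oo^\nu\Big|\le C^JN^{-b}\qquad\text{whenever all }\nu_j<J.$$

The denominators of the one-dimensional Lagrange polynomials of the grid have modulus

$$\Big(\frac h{J+1}\Big)^{J-1}l!\,(J-1-l)!\ \ge\ C^{-J},\qquad 0\le l<J.$$

Hence the absolute coefficients of each tensor-product Lagrange polynomial sum to at most $C^J$. Summing these polynomials against $\gamma$ yields $1=\max|\gamma_o|\le C^JN^{-b}$. This is false for small $c_1$ and large $N$. Thus $k\ge J^d$. ∎

### Construction of the mesoscopic model

**Pairs.** Each member of a pair has a class, a real state in $\mathcal B$ and a complex displacement. The pair also carries a number $c$ with $\operatorname{Re}c=1$. At its creation $c=1$, both members have the same class and the same real state $x_*$, and their displacements are a small vector $v$ and its conjugate $\bar v$.

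Let $y$ and $y'$ be the sums of real state and displacement. The members emit $(s,s')$ with probability

$$\operatorname{Re}\big[c\,f_s(\ell\cdot y)\,f_{s'}(\ell\cdot y')\big], \tag{8}$$

each using the coefficients of its own class. The new $c$ is the bracket in (8) divided by its real part. Classes and real states follow (3). Displacements are multiplied by $A_s$ and $A_{s'}$.

By induction, the bracket is a positive multiple of $w(x_*+v,\omega)\,w(x_*+\bar v,\omega')$, where $\omega,\omega'$ are the words since creation, including $s,s'$. By (4), it is zero or has argument at most $2/3$ in modulus. So the numbers (8) are nonnegative. They sum to $\operatorname{Re}c=1$.

The probabilities (8) telescope. In the probability of an array of future words, a pair therefore contributes the factor

$$\operatorname{Re}\big[c\,w(y,\omega)\,w(y',\omega')\big]. \tag{9}$$

For a new pair, this equals $\frac12[w(y,\omega)w(\bar y,\omega')+w(\bar y,\omega)w(y,\omega')]$. Exchanging two rows does not change a permanent. Hence **(5) remains valid when the selected neurons include new pairs**, with rows $y$ and $\bar y$.

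We will use the elementary bound

$$\Big|\frac{\operatorname{Re}(ae^\psi)}{\operatorname{Re}a}-1\Big|\le3|\psi|\qquad\text{for }|\arg a|\le\tfrac23,\ |\psi|\le1. \tag{10}$$

**Filling a moment defect.** Let $m\ge1$ and $D=D(m)$. Let $K$ be the smallest prime with $K\ge4D^3m^2$, so that $K\le8D^3m^2$. Write $R^\nu=\prod_jR_j^{\nu_j}$.

**Lemma 8.** Let real numbers $e_\nu$ with $|e_\nu|\le DR^\nu$ be given for $0<[\nu]\le m$. There are small vectors $v_1^*,\dots,v_K^*$ with $\sum_k(v_k^*)^\nu=e_\nu/2$ for all these $\nu$. Small vectors $v_k$ with $\|v_k-v_k^*\|\le2^{-I}/(3G)$ can be computed at a cost polynomial in $d,D,I$.

*Proof.* We perturb a rank-one lattice, constructed coordinate by coordinate as in [15]. Choose integers $g_1,\dots,g_d$ successively so that the numbers $\nu\cdot g$ with $[\nu]\le m$ are distinct modulo $K$. Two multi-indices whose last differing coordinate is $j$ exclude exactly one residue for $g_j$, because $K$ is prime and exceeds $m$. Since $K>\binom D2$, a choice always remains.

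Let $\zeta=e^{2\pi i/K}$, and let $j(\mu)$ be the first index with $\mu_j>0$. For a complex vector $\gamma=(\gamma_\mu)_{0<[\mu]\le m}$, put

$$v_{kj}=R_j\,\zeta^{kg_j}e^{\phi_{kj}},\qquad \phi_{kj}=\sum_{\mu:\,j(\mu)=j}\frac{\gamma_\mu}{\mu_j}\,\zeta^{-k\mu\cdot g}.$$

Orthogonality of the powers of $\zeta$ gives, for $0<[\nu]\le m$,

$$\frac{\sum_kv_k^\nu}{KR^\nu}=\gamma_\nu+Q_\nu(\gamma),\qquad Q_\nu(\gamma)=\frac1K\sum_k\zeta^{k\nu\cdot g}\big(e^{\nu\cdot\phi_k}-1-\nu\cdot\phi_k\big).$$

We have $|\nu\cdot\phi_k|\le m\|\gamma\|$. On the ball $\|\gamma\|\le\sigma=1/(4Dm^2)$, the map $Q$ therefore has Lipschitz constant at most $Dm(e^{m\sigma}-1)\le1/2$. Also $Q(0)=0$.

The target $\tau_\nu=e_\nu/(2KR^\nu)$ satisfies $\|\tau\|\le D^2/(2K)\le\sigma/2$. Thus $\gamma\mapsto\tau-Q(\gamma)$ is a contraction of the ball into itself. Its fixed point gives the $v_k^*$.

All points of the ball give small vectors, since $e^\sigma\le2$. After $I$ iterations from $\gamma=0$, we have $|v_{kj}-v_{kj}^*|\le2R_j2^{-I}$. Summing over $j$ finishes the proof. ∎

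**Compression.** Partition $\mathcal B$ into rectangular cells with sides at most $R_j$. The number of cells is at most $\prod_{j\ge1}\lceil2B\rho^j/R_j\rceil$. This is a constant independent of $d$, because $\rho^j/R_j\to0$.

Given a tolerance $0<\delta\le1/4$, choose the smallest integers $m,I,H$ with

$$\frac{8Nq^m}{1-q}\le\delta,\qquad 8N\,2^{-I}\le\delta,\qquad 4\rho^H\le\delta. \tag{11}$$

Suppose that the groups of one class in one cell contain $n\ge2KD$ neurons. They are compressed as follows.

1. Find nonnegative weights $\lambda_a$ on at most $D$ of their states $x_a$, with the same moments up to weight $m$. This is Carathéodory's reduction, used for particle methods in [16]. Any $D+1$ moment vectors are linearly dependent, so Gaussian elimination removes one state at a time.
2. Let $x_*$ be the state of largest weight. That weight is at least $n/D\ge2K$.
3. Put $\lfloor\lambda_a\rfloor$ neurons at each of the other states. Set aside $2K$ neurons and put the rest at $x_*$. By step 2, their number is nonnegative.
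4. Apply Lemma 8 to $e_\nu=\sum_a(\lambda_a-\lfloor\lambda_a\rfloor)(x_a-x_*)^\nu$. These numbers satisfy $|e_\nu|\le DR^\nu$. Turn the $2K$ neurons into $K$ pairs at $x_*$ with displacements $v_k,\bar v_k$.

After $H$ steps each of these pairs is *released*. Its displacements and its number $c$ are discarded, and its members become groups of size one.

**Summary of the update step.** Fix non-increasing tolerances $\delta_t$. In step $t$:

1. Release the pairs that are due.
2. Compress, with tolerance $\delta_t$, each class and cell whose groups contain at least $2KD$ neurons.
3. Split each group by a multinomial draw and advance each pair by (8). Output the counts $\Delta n(t)$.

Individually followed neurons evolve by (3) and are never compressed.

### Accuracy and cost

The *free evolution* of a configuration is its evolution without any further compression or release. Call a change of configuration a **$\delta$-replacement** if, for every horizon, the laws $P$ and $P'$ of the free evolution before and after the change satisfy

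$$|P'-P|\le\delta P \tag{12}$$

on each outcome. For a compression, outcomes are as in (5), with the compressed neurons selected. For a release, they are the fully labelled arrays of words. In both cases an outcome determines the activities and the words of the individually followed neurons.

**Lemma 9.** A compression with tolerance $\delta$ is a $\delta$-replacement. So is the later release of each pair that it creates.

*Proof.* Consider first a compression that uses the exact vectors $v_k^*$. The span of the monomials of weight at most $m$ is invariant under translations. Hence the old and new displacements from $x_*$ have the same moments up to weight $m$. All these displacements are small. By Lemmas 6 and 7, the log-probability of an outcome changes by at most $2nq^m/(1-q)\le\delta/4$.

Now replace $v_k^*$ by $v_k$. By (4) and (10), each factor (9) changes by a relative amount of at most $2\cdot2^{-I}$. There are $K\le N/2$ pairs, so the log-probability changes by at most $2N2^{-I}\le\delta/4$. Thus $|\log(P'/P)|\le\delta/2$, which implies (12).

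At a release, both displacements have norm at most $\rho^H/(3G)$. Apply (10) to (9) with $a=c$ and $|\psi|\le\frac23\rho^H$. This gives $|P/P'-1|\le2\rho^H\le\delta/2$, which implies (12). ∎

**Proof of Theorem 3.** Take $\delta_t=\varepsilon/(4N(t+1)^2)$. A compression involves at least $2K$ neurons and causes $K+1$ replacements, counting the releases. So the compressions of one step cause at most $N$ replacements. Along any run, the tolerances of all replacements sum to at most $N\sum_t\delta_t<\varepsilon/2$.

Fix a horizon. At any stage of the algorithm, let $b$ be the largest possible sum of the tolerances of the remaining replacements. We claim that the law of the remaining output is $2b$-equivalent to that of the free evolution.

This follows by backward induction. A spiking step is itself a step of the free evolution and adds no error. A $\delta$-replacement changes probabilities by a factor in $[1-\delta,1+\delta]\subset[e^{-2\delta},e^{2\delta}]$.

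At the start, the free evolution is the microscopic network. This proves $\varepsilon$-equivalence for every horizon, and hence for all events.

After compression there are at most $CKD$ groups and $CK(H+1)$ pairs, with the parameters of the current step. By (11) and (2), $H,I\le Cm\le CD$. Each group or pair requires a number of operations polynomial in $d$ and $D$, and so does each use of Lemma 8. In step $0$, the $g_0$ initial groups must also be processed. Finally, (11) gives the stated bound on $m_t$. ∎

### Exact sampling

We add a rarely used rejection step. Mixture and series methods of this kind are classical [16]; see [17] for a related conversion of approximate into exact samplers. Lemma 6 is what makes the correction affordable here.

**Proof of Theorem 4.** Use a constant tolerance $\delta\le1/4$, chosen below. For each replacement, write

$$P=(1-2\delta)P'+2\delta P''. \tag{13}$$

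By (12), the ratio $L=P'/P$ lies in $[1-\delta,1+\delta]$. Hence

$$\chi:=\frac{P''}{2P}=\frac{1-(1-2\delta)L}{4\delta}\in[0,1],$$

and $P''$ is a probability law.

With probability $1-2\delta$, carry out the replacement and continue. Otherwise draw an outcome from $P''$, output its activities up to the horizon, and stop. Backward induction and (13) show that at every stage the remaining output has exactly the law of the free evolution. Thus the algorithm is exact.

To sample $P''$, simulate the free evolution of the unreplaced configuration neuron by neuron, and accept its outcome with probability $\chi$. Each trial succeeds with probability $1/2$. Generating a trial costs at most $C(NTd)^C$ operations. For a release, (9) gives $L$ explicitly within the same bound.

For a compression, $L=\exp(F_{\rm new}(1)-F_{\rm old}(1))$. Both functions satisfy Lemma 7. Their Taylor coefficients are real, because the displacements are closed under conjugation. Truncate both series at order $k$, and project the resulting estimate of $\log L$ onto $[\log(1-\delta),\log(1+\delta)]$. By (7), this gives a number $\chi_k$ with

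$$|\chi-\chi_k|\le\epsilon_k:=\frac{Nq^k}{(1-q)\delta}.$$

By Lemma 6, computing $\chi_k$ costs at most $C(NTd)^Cq^{-k/4}$ operations.

Draw a uniform number $\Upsilon\in[0,1]$ and increase $k$ until $|\Upsilon-\chi_k|>\epsilon_k$. At that point it is known exactly whether $\Upsilon<\chi$. Order $k+1$ is needed with probability at most $\min\{1,2\epsilon_k\}\le\sqrt{2\epsilon_k}$. The expected cost of a trial is therefore at most

$$C(NTd)^C\Big(1+\sum_{k\ge0}q^{-(k+1)/4}\sqrt{2\epsilon_k}\Big)\le C(NTd)^C\delta^{-1/2},$$

with constants that do not depend on $\delta$.

There are at most $NT$ replacements, so the correction is invoked with probability at most $2\delta NT$. Its contribution to the expected cost is at most $C(NTd)^C\delta^{1/2}$. This is bounded if $\delta=(2NTd)^{-C_1}$ with a sufficiently large constant $C_1$. Then (11) gives $m\le C\log(2NTd)$, and the remaining cost is as in Theorem 3. ∎

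**Proof of Corollary 5.** Part (a) follows from Theorem 4 and the first upper bound in (2).

For (b), choose $\rho<1$ such that $\beta\le\rho$ and $|\theta(k)|\le C\rho^{2k}$ in all populations. Set the kernels to zero beyond lag $d-1$. This changes each threshold by at most $C\rho^{2d}$. The argument of (1) stays in a bounded interval, so the log-probability of each possible labelled raster changes by at most $CNT\rho^{2d}$.

Thus (12) holds with $\delta=(2NT)^{-C_1}$ for some $d=O(\log NT)$. The ratio of the two probabilities can be computed at a cost polynomial in $N$ and $T$. For large $C_1$, one use of (13) at time $0$ therefore reduces the problem exactly to the truncated network, at bounded expected cost.

For the truncated network, use the coordinates

$$x_1=\frac{u_t}{\Delta_u},\qquad x_{k+2}=\frac{\rho^{-k}}{\Delta_u}\sum_{l\ge1}\theta(k+l)\,s_{t-l}\qquad(0\le k\le d-2).$$

The firing probability depends on $x_1-x_2$. For $j\ge2$ the update is

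$$x_j\to\rho\,x_{j+1}+s\,\rho^{2-j}\,\theta(j-1)/\Delta_u,\qquad x_{d+1}=0.$$

The last term is at most $C\rho^j$ in modulus. Hence (A1)–(A3) hold with $B,\Gamma,\rho$ independent of $d$. Theorem 4 applies with $m=O(\log NT)$, and the second upper bound in (2) gives $W(m)=\exp O(\sqrt{\log NT})$. ∎
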